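\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{hyp}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[prop]{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ac}{\alpha_n^c}
\newcommand{\rs}{r^*}

\title{On the existence of bounded confidence intervals:\\ a converse to the impossibility theorems\\ in models of finite dimension or codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The theorems of Bahadur and Savage, Gleser and Hwang, and Dufour rule out almost surely bounded confidence intervals when the parameter is unbounded on arbitrarily small total variation balls. We prove the converse for $n>d$ i.i.d.\ observations in two settings: nonparametric models defined by $d$ moment conditions, and families of densities of pseudo-dimension at most~$d$. Let $\rs$ be the infimum of the radii of the balls on which the parameter is unbounded. In both settings, the critical error probability for bounded intervals lies between $(1-\rs)^n$ and $\Prob(\mathrm{Bin}(n,\rs)\le d)$. Under moment conditions, the upper bound comes from one explicit confidence set. The converse fails without a restriction on the model, and for arbitrary dominated models we give an exact formula in terms of mixtures. We apply these results to ratios of expectations and to the Wald ratio.
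\end{abstract}

\section{Introduction}
\label{sec:intro}

Applied researchers expect a confidence interval (CI) to have two finite endpoints. For many parameters, this cannot be reconciled with a finite-sample guarantee. It fails for a mean in an unrestricted model \cite{BS}, for a ratio whose denominator may approach zero \cite{GH}, and for coefficients that may be weakly identified \cite{Dufour}. The cause is the same each time: distributions that are almost equal in total variation carry arbitrarily large values of the parameter.

\medskip

The usual response is to restrict the model until this argument no longer applies. That does not show that a bounded CI exists, and the obstruction may persist in a weaker form. Derumigny, Girard and Guyonvarch \cite{DGG19} made this point for ratios of expectations. Under bounds on the first two moments, they found that intervals around the empirical ratio can be valid at moderate confidence levels but not at very high ones. They called the threshold the \emph{critical confidence level}, and placed its distance to~$1$ between an exponentially small quantity and one of order $1/n$.

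\medskip

We take up their notion, allow intervals of any form, and ask two questions about a general model. What determines the critical level? And is the classical obstruction the only one?

\medskip

The answers involve one number, which does not depend on the sample size. The \emph{breakdown radius} $\rs$ is the infimum of the radii of the total variation balls on which the parameter is unbounded. Let $1-\ac$ be the critical level for $n$ independent and identically distributed (i.i.d.) observations. Suppose that the model is defined by $d$ moment conditions, or that it is a family of densities of pseudo-dimension at most $d$. Our main result is that
\[
(1-\rs)^n\ \le\ \ac\ \le\ \Prob\big(\mathrm{Bin}(n,\rs)\le d\big).
\]
Hence, once $n>d$, bounded intervals exist at no level if $\rs=0$, at every level if $\rs=1$, and at some but not all levels otherwise. The moment conditions may be nonlinear in the parameter, may be inequalities and may involve nuisance parameters. No smoothness, convexity or identification is required.

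\medskip

Under moment conditions the proof is constructive. We collect the parameter values of all distributions in the model that give mass more than $1-r$ to the observed points. This set is bounded for every sample if $r<\rs$, and its coverage satisfies a binomial bound that involves only $n$, $r$ and $d$.

\medskip

Some restriction on the model is needed: we give an example with $\rs=1$ and $\ac=1$ for all $n$. For arbitrary dominated models, we compute $\ac$ exactly from the pointwise limits of mixtures of sample densities. The same formula describes the events on which a valid CI can be bounded.

\medskip

The earlier work closest to ours gives sufficient conditions for impossibility. Besides \cite{BS,GH,Dufour}, see \cite{Pfanzagl,Donoho} and Bertanha and Moreira \cite{BM}, who organize these results in terms of distances between distributions. For tests between dominated hypotheses, a necessary and sufficient condition is due to Kraft and Le Cam \cite{Kraft}. Our formula for dominated models is a counterpart for bounded intervals, and its proof uses almost everywhere limits of mixtures as in \cite{CK}. On the positive side, \cite{RW,DGG25} construct nonasymptotic CIs for means or regression coefficients under support or moment bounds. The use of total variation balls to measure the stability of a parameter comes from robust estimation \cite{DL,ZJS}. The recent preprint \cite{HowMany} also asks how many observations a CI needs; we have not compared its statements with ours. Our coverage bound rests on a theorem of Campi and Garatti \cite{CG} about random convex programs.

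\medskip

Section~\ref{sec:framework} gives the definitions and assumptions. Section~\ref{sec:critical} states the main theorem and Section~\ref{sec:construction} constructs the confidence sets. Section~\ref{sec:dominated} treats dominated models, Section~\ref{sec:ratios} returns to ratios and Section~\ref{sec:conclusion} concludes. Theorems and propositions are proved in Appendix~\ref{app:proofs}.

\section{Our framework}
\label{sec:framework}

We observe $Z_1,\dots,Z_n$, i.i.d.\ with distribution $P$ on a Polish space $\Zc$. A \emph{model} is a set $\Mc$ of pairs $(P,\theta)$, where $\theta\in\Rb$ is the parameter of interest. Several values of $\theta$ may be paired with the same $P$. A confidence set $C$ has \emph{coverage} $1-\alpha$ if $P^{\otimes n}(\theta\in C)\ge1-\alpha$ for every $(P,\theta)\in\Mc$. Statistics and events are taken to be universally measurable.

\medskip

Let $\ac$ be the infimum of the $\alpha\in[0,1]$ for which some CI has coverage $1-\alpha$ and is almost surely bounded under every distribution of the model. Such a CI can be replaced by $\{0\}$ on the samples where it is unbounded, and then enlarged to an interval $[-R,R]$. Therefore
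\begin{equation}
\label{eq:ac}
\ac=\inf_{R:\,\Zc^n\to[0,\infty)}\ \sup_{(P,\theta)\in\Mc}P^{\otimes n}\big(R<|\theta|\big).
\end{equation}

Write $\TV(P,Q):=\sup_A|P(A)-Q(A)|$, so that the measure $P\wedge Q$ has mass $1-\TV(P,Q)$. The \emph{breakdown radius} is
\[
\rs:=\inf\Big\{r\in[0,1]:\ \text{for some }Q,\ \ \sup\big\{|\theta|:(P,\theta)\in\Mc,\ \TV(P,Q)\le r\big\}=\infty\Big\},
\]
with $\rs:=1$ if $\theta$ is bounded on $\Mc$. The center $Q$ is any distribution on $\Zc$ and need not belong to the model.

\medskip

We work under either of the following two assumptions.

\begin{hyp}[Codimension at most $d$]
\label{hyp:codim}
The set $\Mc$ is analytic (for instance, Borel). For every $(P_0,\theta)\in\Mc$, there are a Borel set $S$ with $P_0(S)=1$ and a Borel, $P_0$-integrable map $\varphi:\Zc\to\Rb^d$ such that $(P,\theta)\in\Mc$ whenever $P$ is supported on finitely many points of $S$ and $\E_P[\varphi]=\E_{P_0}[\varphi]$.
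\end{hyp}

The first sentence of the assumption only serves to make our sets measurable.

\begin{example}[Moment conditions]
\label{ex:moments}
Let $g$ be a Borel map with values in $\Rb^d$. Let $\Mc$ consist of all $(P,\theta)$ such that $\E_P[g(Z,\theta,\gamma)]=0$ for some Euclidean nuisance parameter $\gamma$. Some of the equalities may be replaced by inequalities. Assumption~\ref{hyp:codim} holds with $\varphi=g(\cdot,\theta,\gamma)$. It also holds if
\begin{equation}
\label{eq:fixed}
\Mc=\big\{(P,\theta):\ \E_P|\varphi|<\infty,\ (\E_P[\varphi],\theta)\in\mathcal K\big\}
\end{equation}
for one Borel map $\varphi:\Zc\to\Rb^d$ and any Borel set $\mathcal K\subset\Rb^{d+1}$. The second-moment classes of \cite{DGG19} have this form, with $\varphi=(X,Y,X^2,Y^2)$.
\end{example}

\begin{hyp}[Dimension at most $d$]
\label{hyp:dim}
The distributions of the model have densities $p$ with respect to a probability $\lambda$, and these densities have pseudo-dimension at most $d$. That is, the sets $\{(z,t):t<p(z)\}$ shatter no $d+1$ points of $\Zc\times\Rb$.
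\end{hyp}

Multiplying all densities by one positive function leaves the pseudo-dimension unchanged, so a $\sigma$-finite $\lambda$ would do as well. Any subset of an exponential family with $k$ parameters satisfies Assumption~\ref{hyp:dim} with $d=k+1$. Nothing is assumed about the way $\theta$ depends on $P$.

\section{The critical level: when do bounded intervals exist?}
\label{sec:critical}

\subsection{A converse to the impossibility theorems}

Let $b_{n,d}(r):=\Prob(\mathrm{Bin}(n,r)\le d)$. This function is continuous and nonincreasing in $r$.

\begin{thm}
\label{thm:main}
Let Assumption~\ref{hyp:codim} or Assumption~\ref{hyp:dim} hold. For every $n\ge1$,
\begin{equation}
\label{eq:main}
(1-\rs)^n\le\ac\le b_{n,d}(\rs).
\end{equation}
In particular, $(\ac)^{1/n}\to1-\rs$ as $n\to\infty$, and for every $n>d$:
\begin{enumerate}
\item $\ac=1$ if and only if $\rs=0$;
\item $0<\ac<1$ if and only if $0<\rs<1$;
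\item $\ac=0$ if and only if $\rs=1$.
\end{enumerate}
The lower bound in \eqref{eq:main} holds in every model.
\end{thm}

The theorem is proved in Section~\ref{proof:main}. The lower bound is a quantitative form of the classical argument. The upper bound is the converse: if that argument does not exclude bounded intervals, then they exist at some positive level with $d+1$ observations, and at any prescribed level with enough observations.

\medskip

The bounds translate into sample sizes. Markov's inequality applied to $2^{-\mathrm{Bin}(n,r)}$ gives $b_{n,d}(r)\le2^de^{-nr/2}$. For $0<\rs<1$, a bounded CI with coverage $1-\alpha$ therefore
\begin{equation}
\label{eq:size}
\text{does not exist if }\ n<\frac{\log(1/\alpha)}{-\log(1-\rs)},
\qquad\text{and exists if }\ n>\frac{2\log(2^d/\alpha)}{\rs}.
\end{equation}

\subsection{The condition on the sample size cannot be weakened}

\begin{example}
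\label{ex:sharp}
Fix $d\ge1$ and split $[0,1]$ into $d+1$ disjoint intervals of equal length. Let $\Mc$ consist of the pairs $(P,\theta)$, $\theta\ne0$, such that $X$ falls in each interval with probability $1/(d+1)$ and $Y=X^d/\theta+\sum_{j<d}c_jX^j$ almost surely, for some constants $c_j$. Assumption~\ref{hyp:codim} holds, with $S$ the graph of the polynomial and $\varphi$ the indicators of $d$ of the intervals.

Two distributions of the model at distance less than $1/(d+1)$ overlap above each interval. Their polynomials then agree at $d+1$ points and coincide. Hence $\rs\ge1/(2d+2)$.

Now take $X$ uniform and draw the $c_j$ as independent standard Gaussian variables. Given $X_1,\dots,X_d$, the vector $(Y_1,\dots,Y_d)$ is a nondegenerate Gaussian vector whose mean tends to $0$ as $\theta\to\infty$, and whose covariance does not depend on $\theta$. The mixture law of $d$ observations thus converges in total variation. For any finite $R$, the probability that it gives to $\{R<|\theta|\}$ tends to $1$. So $\alpha_d^c=1$ although $\rs>0$.
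\end{example}

\section{Construction of bounded nonasymptotic confidence sets}
\label{sec:construction}

\subsection{A set based on the mass of the sample}

For $r\in(0,1)$, define
\[
C_{n,r}:=\Big\{\theta:\ \text{for some }P,\ \ (P,\theta)\in\Mc\ \text{ and }\ P\big(\{Z_1,\dots,Z_n\}\big)>1-r\Big\}.
\]
The remaining mass may be put anywhere, as long as the distribution stays in the model. It stands for the part of the population that the sample has missed.

\begin{thm}
\label{thm:mass}
Let Assumption~\ref{hyp:codim} hold. For every $n\ge1$ and $r\in(0,1)$, the set $C_{n,r}$ has coverage $1-b_{n,d}(r)$. If $r<\rs$, it is bounded for every sample.
\end{thm}

This theorem is proved in Section~\ref{proof:mass}. The user does not need to know $\rs$. For $n>d$ and a given $\alpha\in(0,1)$, one solves $b_{n,d}(r)=\alpha$. The resulting set is valid, and it is bounded whenever $\alpha>b_{n,d}(\rs)$.

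\subsection{A set that also shrinks}

The set $C_{n,r}$ allows arbitrary weights on the observations, so it need not shrink as $n$ grows. To penalize unequal weights, let
\begin{align*}
L_n(P)&:=\sup\Big\{\prod_{i=1}^nnw_i:\ w_i\ge0,\ \sum_{i=1}^nw_i\delta_{Z_i}\le P\Big\},\\
D_{n,\alpha}&:=\Big\{\theta:\ \text{for some }P,\ \ (P,\theta)\in\Mc\ \text{ and }\ L_n(P)>\alpha\Big/\tbinom{n+d}{d}\Big\}.
\end{align*}
This is empirical likelihood \cite{Owen}, except that mass is allowed outside the sample.

\begin{thm}
\label{thm:EL}
Let Assumption~\ref{hyp:codim} hold and let $\alpha\in(0,1)$.
\begin{enumerate}
\item For every $n\ge1$, $D_{n,\alpha}$ has coverage $1-\alpha$.
\item If $\alpha>\binom{n+d}{d}(1-\rs)^n$, it is bounded for every sample.
\item Suppose that $\Mc$ has the form \eqref{eq:fixed}. For every $(P_0,\theta_0)\in\Mc$ and $\varepsilon>0$, with $P_0$-probability tending to one,
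\[
D_{n,\alpha}\subset\big\{\theta:\ \text{for some }P,\ \ (P,\theta)\in\Mc\ \text{ and }\ \TV(P,P_0)\le\varepsilon\big\}.
\]
\end{enumerate}
\end{thm}

The proof is in Section~\ref{proof:EL}. Part~1 adapts a known argument from portfolio selection \cite{Cover,BK}, used for moment-constrained likelihoods in \cite{AKJ}. Parts~2 and~3 are what we add.

\medskip

Part~3 gives a second converse. Call the parameter \emph{continuous} at $(P_0,\theta_0)$ if $(P_k,\theta_k)\in\Mc$ and $\TV(P_k,P_0)\to0$ imply $\theta_k\to\theta_0$. In a model of the form \eqref{eq:fixed}, valid sets can shrink to $\theta_0$ in $P_0$-probability if and only if the parameter is continuous there. Indeed, $D_{n,\alpha}$ shrinks at all such points. Conversely, suppose that $P_k\to P_0$ and $|\theta_k-\theta_0|\ge\eta>0$. For each $n$, a valid set contains a point at distance at least $\eta$ from $\theta_0$ with probability at least $1-\alpha$ under every $P_k$, and hence under $P_0$.

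\section{Dominated models: an exact formula}
\label{sec:dominated}

We now assume only that the distributions of the model have densities with respect to a probability $\lambda$. Let $\mathcal Q_k$ be the convex hull of the sample densities $p^{\otimes n}$ of the pairs with $|\theta|\ge k$. Let $\mathcal Q_\infty$ be the set of $\lambda^{\otimes n}$-almost everywhere limits of sequences $q_k\in\mathcal Q_k$. By Fatou's lemma, its elements have integral at most~$1$.

For an event $B\subset\Zc^n$, define $\ac(B)$ as in \eqref{eq:ac}, but allow $R=\infty$ outside $B$. This is the critical error probability for intervals that must be bounded on $B$.

\begin{thm}
\label{thm:dominated}
In every dominated model, for every $n\ge1$ and every event $B$,
\[
\ac(B)=\sup_{q\in\mathcal Q_\infty}\int_Bq\,d\lambda^{\otimes n},
\]
where $\sup\emptyset:=0$. In particular, $\ac=\sup_{q\in\mathcal Q_\infty}\int q\,d\lambda^{\otimes n}$.
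\end{thm}

It is proved in Section~\ref{proof:dominated}. Integral mixtures may be used in place of finite ones, since they are limits of the latter in $L^1$.

\begin{example}[A restriction on the model is needed in Theorem~\ref{thm:main}]
Cut $[0,1]$ into $k^2$ equal cells. Let $P$ be uniform on any union of $k$ cells and let $\theta=k$, where $k$ ranges over the positive integers. The support has length $1/k$. Thus the mass of $P\wedge Q$ tends to $0$ uniformly as $k\to\infty$, for every fixed $Q$, and $\rs=1$. At $n$ points lying in distinct cells, the average of $p^{\otimes n}$ over all choices of cells equals $\prod_{i=0}^{n-1}k(k-i)/(k^2-i)$, which tends to $1$. Hence $\ac=1$ for every $n$.
\end{example}

\begin{example}[A polynomial factor can occur in \eqref{eq:main}]
Fix $r\in(0,1)$. Let $P=(1-r)\mathcal N(0,1)+r\mathcal N(\mu,\sigma^2)$ and $\theta=1/\sigma$, so that $\rs=r$. Mix over $\mu\sim\mathcal N(0,1)$ and let $\sigma\to0$. The sample density converges almost everywhere to $b_{n,1}(r)$ times the standard Gaussian density. On the other hand, consider the event that all observations are at least $\delta$ apart. Its probability is at most $b_{n,1}(r)+o(1)$ as $\sigma\to0$, uniformly in $\mu$. By Fatou's lemma, followed by $\delta\to0$, no element of $\mathcal Q_\infty$ has a larger integral. Therefore $\ac=(1-r)^n+nr(1-r)^{n-1}$.
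\end{example}

\begin{example}[A ratio of Gaussian means]
Observe one vector $(X,Y)$ with law $P_{a,m}=\mathcal N((a,m),I_2)$, where $m\ne0$, and let $\theta=a/m$. If $|\theta|\to\infty$, then along a subsequence either $|a|\to\infty$, or $a$ converges and $m\to0$. Applying Fatou's lemma on bounded subsets of $B$ gives $\alpha_1^c(B)=\sup_aP_{a,0}(B)$. So the rejection region of any test of ``$m=0$'' of size less than $\alpha$ can serve as a region where a CI with coverage $1-\alpha$ is bounded. For instance, some 95\% interval is bounded whenever $Y>1.65$. That size at most $\alpha$ is necessary is the bound of \cite{Dufour}.
\end{example}

\section{Applications to ratios}
\label{sec:ratios}

\subsection{Ratios of expectations}

Let $\theta=\E[X]/\E[Y]$. The class of \cite{DGG19} is defined by $\E[X^2]\le u_X$, $\E[Y]\ge l_Y$ and $\E[Y^2]\le u_Y$, with known positive constants. Put $\rho:=l_Y^2/u_Y$ and assume that $\rho<1$. The lower bound $(1-\rho)^n$ of that paper applies to intervals that are undefined when the empirical denominator vanishes. It cannot apply to all intervals, because $|\theta|\le\sqrt{u_X}/l_Y$ on the class.

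The same number is, however, the exact answer in two neighboring models where $\theta$ is unbounded:
\begin{align*}
\Mc_1&:\quad\E[X^2]\le u_X,\qquad\E[Y]>0,\qquad\E[Y]^2\ge\rho\,\E[Y^2];\\
\Mc_2&:\quad\E[(X-\theta Y)^2]\le\sigma^2,\qquad\E[Y]\ge l_Y,\qquad\E[Y^2]\le u_Y.
\end{align*}
In $\Mc_1$, the scale of the denominator is unknown and only $\rho$ is given. In $\Mc_2$, a known $\sigma>0$ bounds the residual in place of the numerator.

\begin{prop}
\label{prop:ratio}
In both $\Mc_1$ and $\Mc_2$, we have $\rs=\rho$ and $\ac=(1-\rho)^n$ for every $n\ge1$.
\end{prop}

\subsection{The Wald ratio}

Let $W$ be an outcome, $D$ a treatment and $G$ an instrument, and consider $\theta=\mathrm{Cov}(W,G)/\mathrm{Cov}(D,G)$. Fix $K>1$ and $c\in(0,1]$. The model consists of all distributions under which the three variables are nondegenerate with kurtosis at most $K$, and $|\mathrm{Corr}(D,G)|\ge c$. No location or scale is known. This model has the form \eqref{eq:fixed} with $d=14$: four moments of each variable and two cross moments.

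\begin{prop}
\label{prop:wald}
In this model, $\rs=\frac12\big(1-\sqrt{(K-1)/(K+3)}\big)$, whatever the value of $c\in(0,1]$.
\end{prop}

For $K=9$, we get $\rs\approx0.0918$. By \eqref{eq:size}, no bounded 95\% interval exists with $n\le31$ observations, and one exists with $n\ge277$.

\section{Conclusion}
\label{sec:conclusion}

In models of finite dimension or codimension, the existence of bounded nonasymptotic CIs can be decided without any sampling calculation. One asks how much mass must be moved to send the parameter to infinity without leaving the model. This amount gives the critical error probability up to a polynomial factor in $n$. The partial impossibility observed for ratios in \cite{DGG19} corresponds to the case where it lies strictly between $0$ and $1$.

\medskip

We have not determined the polynomial factor under Assumption~\ref{hyp:codim}, and we have no upper bound for undominated models that violate this assumption. Our results concern existence and consistency. They do not say that the sets of Section~\ref{sec:construction} have the shortest possible length.

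\appendix

\section{Proofs of the results in Sections~\ref{sec:critical} to~\ref{sec:ratios}}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

The consequences listed in the theorem follow from \eqref{eq:main}, so we prove the two bounds. If $\theta$ is bounded on $\Mc$, then $\ac=0$ and $\rs=1$, and both bounds hold. We assume from now on that it is unbounded.

\medskip\noindent\textbf{Lower bound.}
We may assume that $\rs<1$. Take $r\in(\rs,1)$ and a ball of center $Q$ and radius $r$ on which $\theta$ is unbounded. Let $R$ be finite everywhere and let $\varepsilon>0$. Choose $j$ with $Q^{\otimes n}(R\ge j)\le\varepsilon$, and then $(P,\theta)\in\Mc$ in the ball with $|\theta|\ge j$. The measure $\nu:=P\wedge Q$ has mass at least $1-r$, and $\nu^{\otimes n}$ is bounded above by both $P^{\otimes n}$ and $Q^{\otimes n}$. Hence
\[
P^{\otimes n}(R<|\theta|)\ge\nu^{\otimes n}(R<j)\ge(1-r)^n-\varepsilon.
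\]
Let $\varepsilon\to0$ and $r\to\rs$.

\medskip\noindent\textbf{Upper bound under Assumption~\ref{hyp:codim}.}
We may assume that $\rs>0$. For $0<r<\rs$, let $R$ be the supremum of $|\theta|$ over $C_{n,r}$, with $R=0$ if the set is empty. For $t\ge0$, the event $\{R>t\}$ is the projection of an analytic set, so $R$ is universally measurable. By Theorem~\ref{thm:mass}, whose proof does not use the present theorem, $R$ is finite and $\ac\le b_{n,d}(r)$. Let $r\to\rs$.

\medskip\noindent\textbf{Upper bound under Assumption~\ref{hyp:dim}.}
We use two lemmas. The notation $\limsup_{|\theta|\to\infty}$ stands for the limit, as $k\to\infty$, of the supremum over the pairs of $\Mc$ with $|\theta|\ge k$.

\begin{lemma}
\label{lem:exhaust}
Let the model be dominated by a probability $\lambda$, let $B$ be an event and let $b\ge0$. Suppose that for every $\delta>0$ there is an event $E$ with $\lambda^{\otimes n}(B\setminus E)\le\delta$ and $\limsup_{|\theta|\to\infty}P^{\otimes n}(E)\le b$. Then $\ac(B)\le b$.
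\end{lemma}

\begin{lemma}
\label{lem:VC}
For each integer $M\ge2$, let $\mathcal A_M$ be a countable family of measurable sets that shatters no $d+1$ points and satisfies $\lambda(A)\le1/M$ for all $A\in\mathcal A_M$. Let $T_M:=\bigcup_{A\in\mathcal A_M}A^{d+1}$. Then $\lambda^{\otimes(d+1)}(T_M)\to0$ as $M\to\infty$.
\end{lemma}

We first show that, for every $M$,
\begin{equation}
\label{eq:lowdensity}
\limsup_{|\theta|\to\infty}P(p\le M)\le1-\rs.
\end{equation}
Take pairs $(P_k,\theta_k)$ with $|\theta_k|\to\infty$ along which the left side is attained as a limit. A uniformly bounded class of functions of finite pseudo-dimension is totally bounded in $L^1(\lambda)$ \cite[Theorem~2.6.7]{VW}. We apply this to the functions $p/(1+p)$ and extract a subsequence with $p_k\to q$ almost everywhere. By Fatou's lemma, $s:=\int q\,d\lambda\le1$. Let $Q$ be a distribution with $Q\ge q\lambda$. Since $\int\min(p_k,q)\,d\lambda\to s$, we have $\limsup_k\TV(P_k,Q)\le1-s$, and so $\rs\le1-s$. Finally,
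\[
P_k(p_k\le M)\le\int\min(p_k,M)\,d\lambda\longrightarrow\int\min(q,M)\,d\lambda\le s,
\]
which proves \eqref{eq:lowdensity}.

The space $L^1(\lambda)$ is separable. For each integer $k$, choose countably many pairs with $|\theta|\ge k$ whose densities are dense among those of all such pairs. Let $\Mc'$ be the union of these families, and let $\mathcal A_M$ consist of the sets $\{p>M\}$ for the densities of $\Mc'$. Lemma~\ref{lem:VC} applies by Markov's inequality and Assumption~\ref{hyp:dim}.

Let $E_M$ be the event that no $d+1$ observations with distinct indices form a point of $T_M$. Then $\lambda^{\otimes n}(E_M)\to1$. For a pair of $\Mc'$, on $E_M$ at most $d$ observations lie in $\{p>M\}$. Hence
\[
P^{\otimes n}(E_M)\le b_{n,d}\big(P(p>M)\big).
\]
The left side is continuous in $p\in L^1(\lambda)$, so \eqref{eq:lowdensity} gives $\limsup_{|\theta|\to\infty}P^{\otimes n}(E_M)\le b_{n,d}(\rs)$ over the whole model. Lemma~\ref{lem:exhaust} with $B=\Zc^n$ concludes. \hfill$\Box$

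\subsubsection{Proof of Lemma~\ref{lem:exhaust}}

Fix $\varepsilon>0$ and let $E_j$ correspond to $\delta=2^{-j}$. Choose integers $k_1<k_2<\cdots$, all positive, such that $P^{\otimes n}(E_j)\le b+\varepsilon$ whenever $|\theta|\ge k_j$. The events $A_j:=\bigcap_{i\ge j}E_i$ increase, and they cover $B$ up to a null set by the Borel--Cantelli lemma. Let $R(z):=\min\{k_j:z\in A_j\}$ on their union. Put $R=0$ on the rest of $B$ and $R=\infty$ elsewhere.

If $|\theta|\le k_1$, the event $\{R<|\theta|\}$ is null. Otherwise, let $j$ be the largest index with $k_j<|\theta|$. Up to a null set, $\{R<|\theta|\}=A_j\subset E_j$, so its probability is at most $b+\varepsilon$. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:VC}}

Put $\tau_M:=\lambda^{\otimes(d+1)}(T_M)$ and draw $\xi_1,\dots,\xi_N$ independently from $\lambda$, with $N>d$. Call $I\subset\{1,\dots,N\}$ a \emph{trace} if $I=\{i:\xi_i\in A\}$ for some $A\in\mathcal A_M$. By Sauer's lemma \cite{Sauer}, there are at most $\sum_{j\le d}\binom Nj$ traces.

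Fix $I$ of size $d+1$. With probability $\tau_M$, some set of $\mathcal A_M$ contains all the $\xi_i$, $i\in I$. Select the first such set in a fixed enumeration. It depends only on those points, so the other points all avoid it with conditional probability at least $(1-1/M)^N$. In that case $I$ is a trace. Summing over $I$,
\[
\tau_M\,(1-1/M)^N\binom N{d+1}\le\sum_{j\le d}\binom Nj.
\]
Let $M\to\infty$ and then $N\to\infty$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:mass}}
\label{proof:mass}

\noindent\textbf{Boundedness.}
Fix the sample and choose $\varepsilon>0$ with $r+\varepsilon<\rs$. If $P$ gives mass more than $1-r$ to the observed points, it is within distance $r$ of its conditional distribution on these points. The distributions on a finite set are covered by finitely many balls of radius $\varepsilon$. So all such $P$ lie in finitely many balls of radius $r+\varepsilon$, and $\theta$ is bounded on each of them.

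\medskip\noindent\textbf{Notation.}
Fix the true pair $(P_0,\theta_0)$ and take $S$ and $\varphi$ from Assumption~\ref{hyp:codim}. Let
\[
v:=(1,\varphi),\qquad v_0:=\E_{P_0}[v],\qquad v_i:=v(Z_i).
\]
After removing a null set from $S$, we may assume that $v(S)$ lies in the support of the law of $v$. We work on the almost sure event that all observations lie in $S$.

Let $H$ be the linear span of $v(S)$, so that $\dim H\le d+1$ and $v_0\in H$. Let $\Gamma_0$ be the set of vectors $\int v\,d\nu$, where $\nu$ is a nonnegative measure with finite support in $S$. This is a convex cone. Let $\Gamma$ be its closure, and define
\[
\Gamma^*:=\{a\in H:\ a\cdot u\ge0\text{ for all }u\in\Gamma\},\qquad\Lambda:=\{a\in\Gamma^*:\ a\cdot v_0=1\}.
\]
The orthogonal projection $e$ of $(1,0,\dots,0)$ on $H$ satisfies $e\cdot v=1$ on $S$. Thus $e\in\Lambda$.

\begin{lemma}
\label{lem:complete}
The set $\Lambda$ is compact, and $v_0$ is an interior point of $\Gamma_0$ in $H$. Suppose that $w_1,\dots,w_n\ge0$ satisfy $\sum_iw_i\,a\cdot v_i\le1$ for all $a\in\Lambda$. Then, for every $s\in(0,1)$, there is a distribution $P\ge s\sum_iw_i\delta_{Z_i}$ with $(P,\theta_0)\in\Mc$.
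\end{lemma}

\begin{lemma}
\label{lem:scenario}
With probability at least $1-b_{n,d}(r)$, there is no $a\in\Gamma^*$ such that $a\cdot v_0\le1-r$ and $a\cdot v_i\ge1$ for all $i\le n$.
\end{lemma}

\noindent\textbf{Coverage.}
By the minimax theorem, with $\pi$ ranging over probability vectors,
\[
\kappa:=\min_\pi\max_{a\in\Lambda}\sum_i\pi_i\,a\cdot v_i=\max_{a\in\Lambda}\min_i\,a\cdot v_i\ \ge1.
\]
If $a$ attains the maximum on the right, then $a/\kappa\in\Gamma^*$, $(a/\kappa)\cdot v_i\ge1$ for all $i$, and $(a/\kappa)\cdot v_0=1/\kappa$. On the event of Lemma~\ref{lem:scenario}, we therefore have $1/\kappa>1-r$.

Let $\pi$ attain the minimum on the left. Lemma~\ref{lem:complete} applies to $w=\pi/\kappa$. For $s$ close to $1$, it gives a pair $(P,\theta_0)\in\Mc$ with $P(\{Z_1,\dots,Z_n\})\ge s/\kappa>1-r$. So $\theta_0\in C_{n,r}$. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:complete}}

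If $a\in\Gamma^*$, then $a\cdot v\ge0$ almost surely. If moreover $a\cdot v_0=0$, then $a\cdot v=0$ almost surely. So $a$ is orthogonal to the support of the law of $v$, hence to $H$, and $a=0$. Thus $a\cdot v_0$ has a positive minimum over the unit vectors of $\Gamma^*$. It follows that $\Lambda$ is compact and generates the cone $\Gamma^*$.

By the bipolar theorem, $\Gamma=\{u\in H:a\cdot u\ge0\text{ for all }a\in\Lambda\}$. Therefore $v_0$ is interior to $\Gamma$. In finite dimension, a convex set and its closure have the same interior, so $v_0$ is interior to $\Gamma_0$.

The condition on $w$ means that $u:=v_0-\sum_iw_iv_i\in\Gamma$. Then $(1-s)v_0+su$ is interior to $\Gamma$, and so equals $\int v\,d\nu$ for some $\nu$ with finite support in $S$. The measure $P:=s\sum_iw_i\delta_{Z_i}+\nu$ satisfies $\int v\,dP=v_0$. It is thus a distribution with the same $\varphi$-moments as $P_0$, and Assumption~\ref{hyp:codim} gives $(P,\theta_0)\in\Mc$. \hfill$\Box$

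\subsubsection{Proof of Lemma~\ref{lem:scenario}}

The argument is that of Campi and Garatti \cite{CG}, with constraints ranked by random labels as in \cite{Calafiore}. We give it in full because our program may be degenerate. Put $h:=d+1$. We may assume that $n\ge h$, since otherwise $b_{n,d}(r)=1$.

\medskip\noindent\emph{A perturbed program.}
Fix a small $\eta>0$. Extend the sample to an infinite i.i.d.\ sequence, and let $U_1,U_2,\dots$ be i.i.d.\ uniform on $[1-\eta,1]$, independent of it. For a finite set $J$ of indices, let $a(J)$ minimize $a\cdot v_0+\eta|a|^2$ over $a\in\Gamma^*$ under the constraints $a\cdot v_j\ge U_j$, $j\in J$. The point $e$ is feasible and the objective is strictly convex and coercive, so $a(J)$ exists and is unique.

Let $V$ be the conditional probability that $a(\{1,\dots,n\})$ violates a new, independent constraint. Put $A:=\max_{a\in\Lambda}|a|$. A vector as in the lemma is feasible for the first $n$ constraints and has norm at most $A$. If one exists, then $a(\{1,\dots,n\})\cdot v_0\le1-r+\eta A^2$. Since $a\cdot v\ge0$ almost surely for $a\in\Gamma^*$, Markov's inequality then gives
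\[
V\ge r_\eta:=1-\frac{1-r+\eta A^2}{1-\eta}.
\]
As $r_\eta\to r$ when $\eta\to0$, it suffices to prove that $\Prob(V\ge t)\le b_{n,d}(t)$ for all $t\in(0,1)$.

\medskip\noindent\emph{At most $h$ constraints are active.}
Consider the convex set of points of $\Gamma^*$ with a strictly smaller objective than $a(J)$, together with the half-spaces of the constraints in $J$. These sets have empty intersection. By Helly's theorem in $H$, so do at most $h+1$ of them. The first set must be among these, because all the half-spaces contain $e$. Hence $a(J)=a(I)$ for some $I\subset J$ with $|I|\le h$.

For fixed $I$ and $j\notin I$, the variable $U_j$ is continuous and independent of $(a(I),v_j)$. Almost surely, therefore,
\begin{equation}
\label{eq:generic}
a(I)\cdot v_j\ne U_j\qquad\text{for all finite }I\text{ and all }j\notin I.
\end{equation}
It follows that at most $h$ constraints of $J$ are active at $a(J)$.

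\medskip\noindent\emph{A basis with exactly $h$ elements.}
For $|J|\ge h$, let $\mathcal B(J)$ consist of the active constraints, completed to $h$ elements by the inactive constraints of $J$ with the largest $U_j$. For $|I|=h$, say that $j\notin I$ \emph{upsets} $I$ if $a(I)\cdot v_j<U_j$, or if $U_j>U_i$ for some $i\in I$ that is inactive at $a(I)$. Almost surely, for $I\subset J$,
\begin{equation}
\label{eq:basis}
\mathcal B(J)=I\quad\Longleftrightarrow\quad\text{no }j\in J\setminus I\text{ upsets }I.
\end{equation}
Indeed, either side implies $a(J)=a(I)$. For the left side, this is because inactive constraints can be removed from a convex program. For the right side, it is because $a(I)$ is feasible for $J$. Given $a(J)=a(I)$, all constraints in $J\setminus I$ are inactive by \eqref{eq:generic}, and the two sides state the same ordering of the $U_j$.

\medskip\noindent\emph{The binomial bound.}
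Let $I_0:=\{1,\dots,h\}$, and let $V'$ be the conditional probability, given the first $h$ constraints, that a new one upsets $I_0$. By \eqref{eq:basis} and exchangeability, for every $k\ge h$,
\[
\E\big[(1-V')^{k-h}\big]=\Prob\big(\mathcal B(\{1,\dots,k\})=I_0\big)=\binom kh^{-1}=\int_0^1(1-x)^{k-h}\,hx^{h-1}dx.
\]
A distribution on $[0,1]$ is determined by its moments, so $V'$ has density $hx^{h-1}$. On the event $\mathcal B(\{1,\dots,n\})=I_0$, we have $V\le V'$. Using exchangeability and \eqref{eq:basis} again,
\[
\Prob(V\ge t)\le\binom nh\int_t^1(1-x)^{n-h}\,hx^{h-1}dx.
\]
The right side is the probability that the $h$-th smallest of $n$ uniform variables on $[0,1]$ exceeds $t$, which is $b_{n,d}(t)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:EL}}
\label{proof:EL}

We keep the notation of Section~\ref{proof:mass} and put $N:=\binom{n+d}d$.

\medskip\noindent\textbf{Part 1.}
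Let $\hat a$ maximize $F(a):=\prod_{i=1}^na\cdot v_i$ over $\Lambda$. Then $F(\hat a)\ge F(e)=1$, so the weights $w_i:=1/(n\,\hat a\cdot v_i)$ are well defined. The derivative of $\log F$ at $\hat a$ in the direction $a-\hat a$ is nonpositive for every $a\in\Lambda$. This reads $\sum_iw_i\,a\cdot v_i\le1$. By Lemma~\ref{lem:complete}, for every $s<1$ there is a pair $(P,\theta_0)\in\Mc$ with $L_n(P)\ge s^n/F(\hat a)$. Hence $\theta_0\notin D_{n,\alpha}$ implies $F(\hat a)\ge N/\alpha$.

Let $m\le d$ be the dimension of $\Lambda$, and let $\bar F$ be the average of $F$ under the uniform distribution on $\Lambda$. If $m=0$, then $\bar F=F(\hat a)$. Otherwise, for $t\in[0,1]$, the set $(1-t)\hat a+t\Lambda$ has relative volume $t^m$, and $F\ge(1-t)^nF(\hat a)$ on it. Thus
\[
\bar F\ge F(\hat a)\int_0^1(1-t)^n\,mt^{m-1}dt=F(\hat a)\Big/\binom{n+m}m.
\]
In both cases $F(\hat a)\le N\bar F$. Since $\E[\bar F]=1$, Markov's inequality concludes.

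\medskip\noindent\textbf{Part 2.}
If $\prod_inw_i>\alpha/N$, the inequality of arithmetic and geometric means gives $\sum_iw_i>(\alpha/N)^{1/n}$. Thus $D_{n,\alpha}\subset C_{n,r}$ with $r=1-(\alpha/N)^{1/n}<\rs$, and Theorem~\ref{thm:mass} applies.

\medskip\noindent\textbf{Part 3.}
Here $\varphi$ is the map in \eqref{eq:fixed}. Let $\theta\in D_{n,\alpha}$, with a corresponding distribution $P$ and weights $w_i$ such that $\prod_inw_i>\alpha/N$. Put $\delta_n:=n^{-1}\log(N/\alpha)$, which tends to $0$. Since $\sum_iw_i\le1$,
\[
\frac1n\sum_i\big(nw_i-1-\log(nw_i)\big)\le\delta_n.
\]
Let $w_i':=\min(w_i,1/n)$ and $u:=\sum_iw_i'v_i$. From $x-1-\log x\ge(1-x)_+^2/2$ and the Cauchy--Schwarz inequality, we get $\sum_i(1/n-w_i')\le\sqrt{2\delta_n}$. For every $M$, therefore,
\[
\Big|u-\frac1n\sum_iv_i\Big|\le M\sqrt{2\delta_n}+\frac1n\sum_i|v_i|\,\mathbf 1\{|v_i|>M\}.
\]
By the law of large numbers, $u\to v_0$ in probability, uniformly over the choices of $\theta$, $P$ and $w$.

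We may assume that $\varepsilon<1$. The point $\varepsilon v_0$ is interior to $\Gamma_0$ in $H$. With probability tending to one, for all these choices, we can thus write $u-(1-\varepsilon)v_0=\int v\,d\nu$ with $\nu\ge0$. The measure
\[
P':=\Big(P-\sum_iw_i'\delta_{Z_i}\Big)+(1-\varepsilon)P_0+\nu
\]
is nonnegative and satisfies $\int v\,dP'=\int v\,dP$. Hence $(P',\theta)\in\Mc$. Finally, $P'\ge(1-\varepsilon)P_0$ gives $\TV(P',P_0)\le\varepsilon$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:dominated}}
\label{proof:dominated}

Write $\mu:=\lambda^{\otimes n}$ and let $b$ be the supremum in the statement. If $\theta$ is bounded on $\Mc$, both sides are $0$. We assume that it is unbounded.

\medskip\noindent\textbf{Lower bound.}
Let $R$ be finite on $B$, with $P^{\otimes n}(R<|\theta|)\le\alpha$ on $\Mc$. For $k\ge j$, every element of $\mathcal Q_k$ has integral at most $\alpha$ over $\{R<j\}$. By Fatou's lemma, so has every $q\in\mathcal Q_\infty$. Letting $j\to\infty$ gives $\int_Bq\,d\mu\le\alpha$.

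\medskip\noindent\textbf{Upper bound.}
Fix $\varepsilon\in(0,1)$ and $M>0$. We claim that, for some $k$,
\begin{equation}
\label{eq:truncated}
\int_B\min(q,M)\,d\mu\le b+\varepsilon\qquad\text{for all }q\in\mathcal Q_k.
\end{equation}
Otherwise, choose $q_k\in\mathcal Q_k$ violating this inequality for every $k$. Any sequence of nonnegative measurable functions admits convex combinations $\tilde q_k\in\mathrm{conv}(q_k,q_{k+1},\dots)$ that converge almost everywhere in $[0,\infty]$ \cite[Lemma~A1.1]{DS}. Here $\tilde q_k\in\mathcal Q_k$, so the limit $q$ belongs to $\mathcal Q_\infty$. Concavity of $x\mapsto\min(x,M)$ and bounded convergence give $\int_B\min(q,M)\,d\mu\ge b+\varepsilon$. This contradicts the definition of $b$.

The set of $f\in L^\infty(\mu)$ with $0\le f\le1$ is convex and weak-$*$ compact. The function
\[
(f,q)\mapsto\int_B\big(fq+M(1-f)\big)\,d\mu
\]
is affine in each argument and weak-$*$ continuous in $f$. Its minimum over $f$ is the left side of \eqref{eq:truncated}. By the minimax theorem, a single $f$ makes it at most $b+\varepsilon$ for all $q\in\mathcal Q_k$. The event $E:=B\cap\{f>1-\varepsilon\}$ then satisfies
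\[
\mu(B\setminus E)\le\frac2{M\varepsilon},\qquad P^{\otimes n}(E)\le\frac{b+\varepsilon}{1-\varepsilon}\quad\text{whenever }|\theta|\ge k.
\]
Since $M$ is arbitrary, Lemma~\ref{lem:exhaust} gives $\ac(B)\le(b+\varepsilon)/(1-\varepsilon)$. Let $\varepsilon\to0$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:ratio}}

In $\Mc_1$, take $X=\sqrt{u_X}$, and let $Y$ equal $t>0$ with probability $\rho$ and $0$ otherwise. Then $\theta\to\infty$ as $t\to0$. In $\Mc_2$, let $Y$ equal $u_Y/l_Y$ with probability $\rho$ and $0$ otherwise, and take $X=\theta Y$ with any $\theta$. In each case, the distributions stay at distance $\rho$ from a fixed point mass. Hence $\rs\le\rho$.

In both models, $P(Y\ne0)\ge\E[Y]^2/\E[Y^2]\ge\rho$ by the Cauchy--Schwarz inequality. All the $Y_i$ therefore vanish with probability at most $(1-\rho)^n$, and we put $R=0$ on that event. Outside it, for a large $M$, put
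\[
R:=\frac{M\sqrt{u_X}}{\max_i|Y_i|}\quad\text{in }\Mc_1,\qquad R:=\max_{i:\,Y_i\ne0}\frac{|X_i|+M\sigma}{|Y_i|}\quad\text{in }\Mc_2.
\]
In $\Mc_1$, we have $|\theta|\le\sqrt{u_X}/\E[Y]$. So $R<|\theta|$ requires $\max_i|Y_i|>M\,\E[Y]$, which has probability at most $n/(\rho M^2)$. In $\Mc_2$, it requires $|X_i-\theta Y_i|>M\sigma$ for some $i$, which has probability at most $n/M^2$. Letting $M\to\infty$ and using the lower bound in \eqref{eq:main},
\[
(1-\rho)^n\le(1-\rs)^n\le\ac\le(1-\rho)^n.
\]
All these inequalities are therefore equalities. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:wald}}

Let $p_K:=\frac12\big(1+\sqrt{(K-1)/(K+3)}\big)$. It is the point of $(1/2,1)$ at which the increasing function $(2p-1)^2/(p(1-p))$ equals $K-1$. A Bernoulli variable with parameter $1-p_K$ has kurtosis $K$. Taking $D=G$ with this distribution and $W=\theta D$, $\theta\ne0$, shows that $\rs\le1-p_K$.

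\medskip

We next show that a variable $\xi$ with mean $0$, variance $1$ and $\E[\xi^4]\le K$ has no atom of mass greater than $p_K$. By the Cauchy--Schwarz inequality, an atom of mass $p<1$ at distance $\delta$ from the mean forces a variance of at least $\delta^2p/(1-p)$. Let $\xi$ have an atom of mass $p\ge1/2$ at $x$. Applying this fact to $\xi$ gives $x^2\le(1-p)/p\le1$. Applying it to $\xi^2$ gives
\[
K-1\ge\frac p{1-p}(1-x^2)^2\ge\frac{(2p-1)^2}{p(1-p)},
\]
so that $p\le p_K$.

\medskip

Now let $|\theta_k|\to\infty$, and suppose that $P_k\wedge Q$ has mass at least $b>0$ for all $k$. It remains to prove that $b\le p_K$. Since $|\theta|\le\mathrm{sd}(W)/(c\,\mathrm{sd}(D))$, one of the following cases holds along a subsequence.

\medskip\noindent\textbf{First case: $\mathrm{sd}(W)\to\infty$.}
For $\varepsilon\in(0,b)$, choose a bounded interval $J$ with $Q(W\notin J)\le\varepsilon$. Then $P_k(W\in J)\ge b-\varepsilon$. Along a further subsequence, the standardized versions of $W$ converge in distribution. By the fourth moment bound, the limit $\xi$ has mean $0$, variance $1$ and $\E[\xi^4]\le K$. The standardized versions of $J$ have lengths tending to $0$, and they stay bounded by Chebyshev's inequality. So $\xi$ has an atom of mass at least $b-\varepsilon$. Letting $\varepsilon\to0$ gives $b\le p_K$.

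\medskip\noindent\textbf{Second case: $\mathrm{sd}(D)\to0$.}
There are intervals $J_k$ with lengths tending to $0$ such that $P_k(D\in J_k)\to1$. Let $x_k\in J_k$ maximize $Q(D=x)$. Then $Q(D\in J_k\setminus\{x_k\})\to0$, because the continuous part of the law of $D$ under $Q$ has a uniformly continuous distribution function, and finitely many atoms carry all but an arbitrarily small part of the remaining mass. Hence
\[
P_k(D=x_k)\ge b-P_k(D\notin J_k)-Q\big(D\in J_k\setminus\{x_k\}\big)=b-o(1).
\]
The bound on atoms, applied to the standardized version of $D$, gives $b\le p_K$. \hfill$\Box$

\end{document}
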